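\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{gessaman}[theorem]{Gessaman's rule}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\N}{\mathtt{N}}
\newcommand{\K}{\mathtt{K}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cell}{\mathbf{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ph}{\widehat{\mathtt{p}}}
\newcommand{\muh}{\widehat{\mu}}
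\newcommand{\nrm}[1]{\lVert #1\rVert_{\mathbb{L}^{1}}}

\title{A short convergence proof for data-dependent density estimation
for the Fokker-Planck equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the method of Jensen, Merle and Prohl for the
{\em Fokker-Planck equation} converges almost surely in $\mathbb{L}^{1}$.
One counting lemma, applied twice, reduces the strong consistency of
Gessaman's {\em data-dependent} histogram to Hoeffding's inequality.
Neither Vapnik-Chervonenkis theory nor Malliavin calculus is needed.
\end{abstract}

\section{Introduction}
\label{1}

Given $d\in\mathbb{N}$, a time $T>0$ and a probability density function (pdf)
$p_{0}$ on $\R^{d}$, consider the {\em Fokker-Planck equation}
\begin{equation}
\label{eq:fpe}
\partial_{t}p=-\sum_{i=1}^{d}\partial_{x_{i}}(b_{i}\,p)
+\frac12\sum_{i,j=1}^{d}\partial_{x_{i}}\partial_{x_{j}}
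\bigl((\bs\bs^{\top})_{ij}\,p\bigr)
\quad\text{on }(0,T]\times\R^{d}\,,\qquad p(0,\cdot)=p_{0}\,.
\end{equation}
As in \cite{jmp}, we identify its solution $p(t,\cdot)$ with the pdf of
$\X_{t}$, where $\X$ solves the stochastic differential equation (SDE)
\begin{equation}
\label{eq:sde}
\dd\X_{t}=\bb(\X_{t})\,\dd t+\bs(\X_{t})\,\dd\W_{t}\,,\qquad \X_{0}\sim p_{0}\,.
\end{equation}
Jensen, Merle and Prohl \cite{jmp} approximate $p(T,\cdot)$ by running the
Euler scheme
\begin{equation}
\label{eq:euler}
\Y^{j+1}=\Y^{j}+\tau\,\bb(\Y^{j})+\bs(\Y^{j})(\W_{t_{j+1}}-\W_{t_{j}})\,,
\qquad \Y^{0}=\X_{0}\,,
\end{equation}
with $\tau=T/J$ and $t_{j}=j\tau$, and estimating the pdf $p^{J}$ of $\Y^{J}$
by a histogram whose cells are adapted to the sample.

\begin{algorithm}[see \cite{jmp}]
\label{strategy}
Let $J,\M,k_{\M}\in\mathbb{N}$ with $k_{\M}<\M$.
\begin{itemize}
\item[1)] {\bf (Sampling)} Draw independent copies
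$\Y^{J,1},\dots,\Y^{J,\M}$ of $\Y^{J}$.
\item[2)] {\bf (Splitting)} Use Gessaman's rule \ref{rule} to build a partition
$\mathcal{P}^{J,\M}$ of $\R^{d}$ into boxes which hold $k_{\M}$ sample points
each, up to rounding.
\item[3)] {\bf (Estimator)} With the convention $1/\infty=0$, return
\begin{equation}
\label{eq:estimator}
\ph^{J,\M}:=\sum_{\cell\in\mathcal{P}^{J,\M}}
\frac{k_{\M}}{\M\cdot\mathtt{vol}(\cell)}\,\mathbf{1}_{\cell}\,.
\end{equation}
\end{itemize}
\end{algorithm}

The error consists of a discretisation part and a statistical part,
\begin{equation}
\label{eq:split}
\nrm{p(T,\cdot)-\ph^{J,\M}}\le
\underbrace{\nrm{p(T,\cdot)-p^{J}}}_{=:\mathbf{I}}
+\underbrace{\nrm{p^{J}-\ph^{J,\M}}}_{=:\mathbf{II}}\,.
\end{equation}
The main result of \cite{jmp}, Theorem 3.5 there, says that $\mathbf{II}\to0$
almost surely as $\M\to\infty$, provided that $k_{\M}\to\infty$ and
$k_{\M}/\M\to0$. Together with $\mathbf{I}\to0$, it gives the convergence
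statement \cite[(1.6)]{jmp}, that is,
\begin{equation}
\label{eq:convergence}
\lim_{J\to\infty}\;\limsup_{\M\to\infty}\;\nrm{p(T,\cdot)-\ph^{J,\M}}=0
\qquad\mathbb{P}\text{-a.s.}
\end{equation}
We prove both statements by elementary means; see Theorems \ref{thm:euler} and
\ref{thm:main}. The same argument allows $J$ and $\M$ to tend to infinity
together, at any relative speed.

\medskip

The estimator goes back to Gessaman \cite{gessaman}, who showed its consistency
at points where the density is continuous and positive. General criteria for
the strong $\mathbb{L}^{1}$-consistency of data-dependent histograms were given
by Chen and Zhao \cite{chen}, by Zhao, Krishnaiah and Chen \cite{zhao}, and by
Lugosi and Nobel \cite{lugosi}; see \cite[Ch.~21]{dgl} for the corresponding
classification rules and \cite{angelim} for a recent extension. The proof in
\cite{jmp} applies the criterion of \cite{lugosi}, which rests on a
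Vapnik-Chervonenkis inequality for families of partitions. It therefore has to
estimate a growth function, and to show that the cells of large diameter carry
little mass. For $\mathbf{I}$, it quotes density estimates which Bally and
Talay \cite{bally} derived by Malliavin calculus.

\medskip

Our treatment of $\mathbf{II}$ replaces the criterion, the growth function and
the diameters by one observation (Lemma \ref{lem:count}): if two partitions are
built by cutting one coordinate after the other, and the second uses many more
cuts than the first, then most cells of the second lie inside a cell of the
first, {\em wherever the cuts are placed}. We compare the random partition
$\mathcal{P}^{J,\M}$ with
\begin{itemize}
\item[a)] a {\em finer} deterministic partition, so that the sampling error
need only be controlled on $e^{o(\M)}$ deterministic sets;
\item[b)] a {\em coarser} deterministic partition, so that a step function
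close to the density is constant on most cells of $\mathcal{P}^{J,\M}$.
\end{itemize}
The devices around this comparison are classical. Approximating sets from
inside by a finite family is the bracketing method \cite[Sec.~2.4]{vw}, and the
union bound in a) is the one behind the Bretagnolle-Huber-Carol inequality
\cite[App.~A.6]{vw}. The lemma itself is akin to the count of the cells of a
$k$-d tree that meet a hyperplane \cite[Sec.~5.2]{berg}. For $\mathbf{I}$ we
freeze the diffusion coefficient on a short final time interval. This idea is
due to Fournier and Printems \cite{fournier}, and to Debussche and Romito
\cite{debussche,romito} in higher dimensions; smoothing arguments that yield
convergence in total variation are developed much further in \cite{bcp}.

\medskip

Section \ref{2} deals with $\mathbf{I}$. Section \ref{3} deals with
$\mathbf{II}$ and can be read first. Since the algorithm is unchanged, we refer
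to \cite{jmp} for computational experiments.

\section{Assumptions and the density of the Euler iterate}
\label{2}

We fix the setting in Subsection \ref{2.1} and prove $\mathbf{I}\to0$ in
Subsection \ref{2.2}.

\subsection{Assumptions on the data}
\label{2.1}

Let $\W$ be an $\R^{d}$-valued Wiener process on
$(\Omega,\mathcal{F},\{\mathcal{F}_{t}\}_{t\ge0},\mathbb{P})$, and write
$|\cdot|$ for the Euclidean norm. The following conditions are weaker than
those of \cite{jmp}, where the coefficients are also smooth.
\begin{itemize}
\item[{\bf (A1)}] $\bb:\R^{d}\to\R^{d}$ is globally Lipschitz.
\item[{\bf (A2)}] $\bs:\R^{d}\to\R^{d\times d}$ is globally Lipschitz, and
$\bs\bs^{\top}\ge\theta\,\mathrm{Id}$ on $\R^{d}$ for some $\theta>0$.
\item[{\bf (A3)}] $\X_{0}$ is $\mathcal{F}_{0}$-measurable and has the pdf
$p_{0}$.
\end{itemize}
Conditionally on $\Y^{J-1}$, the vector $\Y^{J}$ is a nondegenerate Gaussian, so
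$p^{J}$ exists. With $\eta(t):=\tau\lfloor t/\tau\rfloor$, we interpolate
\eqref{eq:euler} by
\[
\dd\Y_{t}=\bb(\Y_{\eta(t)})\,\dd t+\bs(\Y_{\eta(t)})\,\dd\W_{t}\,,
\qquad\Y_{0}=\X_{0}\,,
\]
so that $\Y_{T}=\Y^{J}$. We use the textbook mean-square estimates
\cite[Sec.~2.7]{mao}: if $\E|\X_{0}|^{2}<\infty$, then for $t,t'\in[0,T]$, with
$C$ independent of $J$,
\begin{equation}
\label{eq:standard}
\E|\Y_{t}|^{2}\le C\,,\qquad
\E|\Y_{t}-\Y_{t'}|^{2}\le C|t-t'|\,,\qquad
\E|\X_{T}-\Y_{T}|^{2}\le C\tau\,.
\end{equation}

\subsection{Convergence of the density $p^{J}$}
\label{2.2}

For \eqref{eq:convergence} we need only the following qualitative statement,
and we do not reprove the rate in \cite[Theorem 2.2]{jmp}.

\begin{theorem}
\label{thm:euler}
Under {\bf (A1)}--{\bf (A3)}, $\X_{T}$ has a pdf $p(T,\cdot)$, and
$\nrm{p(T,\cdot)-p^{J}}\to0$ as $J\to\infty$.
\end{theorem}

\begin{proof}
We have to show that the law of $\Y^{J}$ tends to that of $\X_{T}$ in total
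variation. Both are images of the initial law under Markov kernels, which do
not increase this distance. By approximating $p_{0}$ in $\mathbb{L}^{1}$, we may
thus assume that it has compact support, so that \eqref{eq:standard} holds.
Below, $C$ depends only on $d,T,\bb,\bs$ and $p_{0}$.

Let $\gamma_{u}$ be the centred Gaussian pdf with covariance $u\,\mathrm{Id}$.
By scaling, $\nrm{\nabla^{i}\gamma_{u}}\le Cu^{-i/2}$ for $i=1,2,3$. If
$\Z,\Z'$ have pdfs $q,q'$ and $\varphi$ is a Schwartz function, then
\begin{equation}
\label{eq:shift}
\nrm{\varphi*(q-q')}\le\E\,\nrm{\varphi(\cdot-\Z)-\varphi(\cdot-\Z')}
\le\nrm{\nabla\varphi}\,\E|\Z-\Z'|\,.
\end{equation}
{\bf Step 1:} (Freezing) For $0<s\le T$, put
$\Z:=\Y_{T-s}+\bs(\Y_{\eta(T-s)})(\W_{T}-\W_{T-s})$. Then
\[
\Y_{T}-\Z=\int_{T-s}^{T}\bb(\Y_{\eta(t)})\,\dd t
+\int_{T-s}^{T}\bigl(\bs(\Y_{\eta(t)})-\bs(\Y_{\eta(T-s)})\bigr)\,\dd\W_{t}\,.
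\]
For $T-s\le t<T$, the difference $\eta(t)-\eta(T-s)$ vanishes if $s\le\tau$, and
is at most $2s$ otherwise. Hence \eqref{eq:standard} and It\^o's isometry give
$\E|\Y_{T}-\Z|\le Cs$. Given $\mathcal{F}_{T-s}$, the vector $\Z$ is Gaussian
with covariance at least $\theta s\,\mathrm{Id}$. Its pdf is therefore
$q=\gamma_{\theta s}*\pi$ for some probability measure $\pi$, and
$\nrm{\Delta\gamma_{u}*q}\le\nrm{\Delta\gamma_{\theta s}}\le C/s$. For
$0<u\le1$, we use \eqref{eq:shift} with $\varphi=\Delta\gamma_{u}$ and choose
$s=Tu^{3/4}$ to get
\[
\nrm{\Delta\gamma_{u}*p^{J}}\le C\bigl(s\,u^{-3/2}+s^{-1}\bigr)\le Cu^{-3/4}\,.
\]
{\bf Step 2:} (Smoothing) We have
$\partial_{u}\gamma_{u}=\frac12\Delta\gamma_{u}$, and
$\gamma_{u}*p^{J}\to p^{J}$ in $\mathbb{L}^{1}$ as $u\to0$. Integration in $u$
thus yields $\nrm{\gamma_{h}*p^{J}-p^{J}}\le Ch^{1/4}$ for $0<h\le1$. By
\eqref{eq:shift} with $\varphi=\gamma_{h}$, and by \eqref{eq:standard},
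\[
\nrm{p^{J}-p^{J'}}\le Ch^{1/4}+C(hJ)^{-1/2}\qquad\text{for all }J'\ge J\,.
\]
So $\{p^{J}\}$ is a Cauchy sequence in $\mathbb{L}^{1}$. Its limit is the pdf of
$\X_{T}$, because $\Y^{J}\to\X_{T}$ in law.
\end{proof}

\section{The data-dependent density estimator}
\label{3}

Subsection \ref{3.1} describes the partitions and proves the counting lemma.
The main theorem follows in Subsection \ref{3.2}.

\subsection{On Gessaman's splitting rule}
\label{3.1}

An {\em $n$-ary partition} of $\R^{d}$ is grown as a tree of boxes. The only
node of level $0$ is $\R^{d}$. For $i=1,\dots,d$, each node $A$ of level $i-1$
has the $n$ children
\[
A\cap\{\x\,:\,c_{\ell-1}\le x_{i}<c_{\ell}\}\quad(\ell=1,\dots,n)\,,
\qquad-\infty=c_{0}<c_{1}<\dots<c_{n}=\infty\,,
\]
where the cut points $c_{1},\dots,c_{n-1}$ may depend on $A$. The $n^{d}$ nodes
of level $d$ are the {\em cells}.

\begin{gessaman}[see \cite{gessaman,jmp}]
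\label{rule}
Put $\N:=\lceil(\M/k_{\M})^{1/d}\rceil$. Let $\mathcal{P}^{J,\M}$ be any
$\N$-ary partition in which the sample points of each node are shared among its
children as evenly as possible.
\end{gessaman}

Almost surely no two sample points have a coordinate in common, so the counts
in the children of a node differ by at most one. Since $\M\le k_{\M}\N^{d}$, a
node of level $i$ then holds at most $k_{\M}\N^{d-i}$ points, by induction. In
particular,
\begin{equation}
\label{eq:atmost}
\text{each cell of $\mathcal{P}^{J,\M}$ contains at most $k_{\M}$ sample points,}
\end{equation}
with equality if $\M=k_{\M}\N^{d}$. We use nothing else about the position of
the cuts.

\begin{lemma}
\label{lem:count}
Let $\mathcal{P}_{1}$ be an $n_{1}$-ary and $\mathcal{P}_{2}$ an $n_{2}$-ary
partition of $\R^{d}$. The proportion of cells of $\mathcal{P}_{2}$ that are not
contained in a cell of $\mathcal{P}_{1}$ is at most $d\,n_{1}/n_{2}$.
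\end{lemma}

\begin{proof}
We may assume $n_{1}\le n_{2}$. Call a node of $\mathcal{P}_{2}$ {\em good} if it
lies in a node of $\mathcal{P}_{1}$ of the same level; the root is good. Let $A$
be good, and let $B\supseteq A$ be the corresponding node of $\mathcal{P}_{1}$.
Both are split in the same coordinate, and a child of $A$ is good unless its
interval in this coordinate contains one of the $n_{1}-1$ cut points of $B$. So
$A$ has at least $n_{2}-n_{1}$ good children. The proportion of good cells is
therefore at least $(1-n_{1}/n_{2})^{d}\ge1-d\,n_{1}/n_{2}$.
\end{proof}

\subsection{Strong consistency of the estimator $\ph^{J,\M}$}
\label{3.2}

Part (a) of the next theorem is \cite[Theorem 3.5]{jmp}. With
\eqref{eq:split} and Theorem \ref{thm:euler}, it implies
\eqref{eq:convergence}.

\begin{theorem}
\label{thm:main}
Assume {\bf (A1)}--{\bf (A3)}, and let $k_{\M}\to\infty$ and $k_{\M}/\M\to0$.
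Then, as $\M\to\infty$,
\begin{itemize}
\item[(a)] for each fixed $J\in\mathbb{N}$, we have
$\nrm{p^{J}-\ph^{J,\M}}\to0$ $\;\mathbb{P}$-a.s.;
\item[(b)] for each deterministic sequence $J_{\M}\to\infty$, we have
$\nrm{p(T,\cdot)-\ph^{J_{\M},\M}}\to0$ $\;\mathbb{P}$-a.s.
\end{itemize}
\end{theorem}

\begin{proof}
Put $f_{\M}:=f:=p^{J}$ in case (a), and $f_{\M}:=p^{J_{\M}}$, $f:=p(T,\cdot)$ in
case (b). The sample is drawn from $f_{\M}$, and $\nrm{f-f_{\M}}\to0$, by
Theorem \ref{thm:euler} in case (b). Suppressing the dependence on $\M$, we
write $\mu$ for the law with pdf $f_{\M}$, $\muh$ for the empirical measure of
the sample, $\mathcal{P}$ for the partition and $\ph$ for the estimator. The
conditions on $k_{\M}$ give
\begin{equation}
\label{eq:sizes}
\N\to\infty\,,\qquad\rho:=\frac{k_{\M}\N^{d}}{\M}\to1\,,\qquad
\frac{\N^{d}}{\M}=\frac{\rho}{k_{\M}}\to0\,.
\end{equation}
Fix $\varepsilon>0$ with $1/\varepsilon\in\mathbb{N}$.

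\medskip\noindent
{\bf Step 1:} (A finer partition) We claim that almost surely, for all large
$\M$,
\begin{equation}
\label{eq:unions}
\mu(U)-\muh(U)\le2\varepsilon\qquad
\text{for every union $U$ of cells of $\mathcal{P}$}\,.
\end{equation}
Let $\K:=d\,\N/\varepsilon$. As $\mu$ has a density, we can cut each node into
$\K$ parts of equal $\mu$-mass. This gives a deterministic $\K$-ary partition
$\mathcal{Q}$ whose cells all have mass $\K^{-d}$. For a fixed Borel set $V$,
Hoeffding's inequality \cite{hoeffding} states that
\[
\mathbb{P}\bigl[\mu(V)-\muh(V)>\varepsilon\bigr]\le e^{-2\varepsilon^{2}\M}\,.
\]
By \eqref{eq:sizes}, there are only $2^{\K^{d}}=e^{o(\M)}$ unions of cells of
$\mathcal{Q}$. The union bound and the Borel-Cantelli lemma show that almost
surely, for all large $\M$, every such union $V$ satisfies
$\mu(V)-\muh(V)\le\varepsilon$.

Given $U$, let $V$ be the union of the cells of $\mathcal{Q}$ contained in $U$.
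A cell of $\mathcal{Q}$ that meets $U\setminus V$ meets both $U$ and its
complement, and so lies in no cell of $\mathcal{P}$. Lemma \ref{lem:count} thus
gives $\mu(U\setminus V)\le d\,\N/\K=\varepsilon$. Since $\muh(U)\ge\muh(V)$,
this proves \eqref{eq:unions}.

\medskip\noindent
{\bf Step 2:} (A coarser partition) Step functions are dense in
$\mathbb{L}^{1}$, so there is a pdf $g$ with $\nrm{f-g}<\varepsilon$ that is
constant on each cell of some tensor grid with $n$ intervals per axis. This grid
is an $n$-ary partition, and $g$ and $n$ do not depend on $\M$. By Lemma
\ref{lem:count}, $g$ is constant on all but at most $d\,n\,\N^{d-1}$ cells of
$\mathcal{P}$.

Let $U$ be the union of those cells of $\mathcal{P}$ in which $g>\ph$ at some
point, and let $\cell$ be one of them. If $g$ is constant on $\cell$, then this
constant is positive, so $\cell$ has finite volume and
\[
\int_{\cell}(g-\ph)^{+}\,\dd\x=\int_{\cell}g\,\dd\x-\frac{k_{\M}}{\M}\,.
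\]
If not, the left side exceeds the right side by at most $k_{\M}/\M$, since
$(g-\ph)^{+}\le g$. We sum over the cells in $U$ and use
$\muh(\cell)\le k_{\M}/\M$, which is \eqref{eq:atmost}. As soon as
\eqref{eq:unions} holds and $\nrm{f_{\M}-g}\le\varepsilon$, we obtain
\[
\int_{\R^{d}}(g-\ph)^{+}\,\dd\x
\le\int_{U}g\,\dd\x-\muh(U)+d\,n\,\N^{d-1}\,\frac{k_{\M}}{\M}
\le3\varepsilon+\frac{d\,n\,\rho}{\N}\,.
\]
Finally, $|g-\ph|=2(g-\ph)^{+}+\ph-g$, where $\nrm{\ph}\le\rho$ and $\nrm{g}=1$.
Hence almost surely, for all large $\M$,
\[
\nrm{f-\ph}\le\varepsilon+\nrm{g-\ph}
\le7\varepsilon+\frac{2\,d\,n\,\rho}{\N}+\rho-1\,.
\]
By \eqref{eq:sizes}, the right side tends to $7\varepsilon$. Letting
$\varepsilon$ run through $1,\frac12,\frac13,\dots$ completes the proof.
\end{proof}

\begin{remark}
The proof of (a) applies to an arbitrary pdf in place of $p^{J}$, and the
samples for different $\M$ may depend on each other in any way. One may also
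replace $k_{\M}/\M$ in \eqref{eq:estimator} by the observed frequency
$\muh(\cell)$. By \eqref{eq:atmost}, this changes the estimator by at most
$\rho-1$ in $\mathbb{L}^{1}$.
\end{remark}

\begin{remark}
In the diameter estimate of \cite{jmp}, the number of cells not contained in a
fixed cube (the second summand of (3.4) there) is bounded by $2d\,\N$. As
$\N^{d}-(\N-2)^{d}$ cells are unbounded when $\N\ge2$, that step needs a
correction for $d\ge3$. The proof above does not rely on it.
\end{remark}

\end{document}
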